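# Gramians as Independent Variables and a Short Proof of the Linear Quadro-Quartic Gaussian Control Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note is concerned with the equations of Vladimirov and Petersen for an output-feedback controller which minimizes the squared $\mathcal H_2$-norm of a linear closed-loop system plus a nonnegative multiple of the fourth power of its $\mathcal H_4$-norm. We give a short self-contained proof under the original assumptions: the controller is strictly proper, stabilizing and minimally realized, the measurement noise matrix has full row rank, and the control weighting matrix has full column rank. The dynamics matrix and the two Gramians are taken as independent variables. The cost is then a polynomial, and its differential is found by varying one variable at a time. Under the same assumptions, the argument shows that the equations characterize stationary controllers of any fixed order.

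## I. Introduction

For a stable, strictly proper linear system $F$ driven by white noise, the mean and the variance of the output energy grow in time at the rates $\|F\|_2^2$ and $2\|F\|_4^4$. Linear quadratic Gaussian (LQG) control penalizes the first rate. Linear quadro-quartic Gaussian (LQQG) control, introduced by Vladimirov and Petersen [1], penalizes both. The main result of that paper, [1, Theorem 2], gives equations for the input and output matrices of a minimally realized optimal controller, under two rank conditions on the plant.

The work in [1] lies in two places. The first is the derivative of the $\mathcal H_4$-norm. It is obtained by applying a formula for the $\mathcal H_2$ gradient to two subsidiary systems, and the remaining variation of a Gramian is eliminated through a chain of trace identities and a Sylvester equation. The second is the invertibility of two matrix blocks, which is deduced from the spectral density of the observations and a Laurent expansion at infinity.

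We know of no other proof of this theorem. Later related work treats the computation of higher Hardy-Schatten norms [2] and frequency-domain optimality conditions for a quantum risk-sensitive cost [3]. The usual tool for problems of this kind is the method of Lagrange multipliers, as in fixed-order LQG control [4] and in discrete-time mean-variance state feedback [5].

The present note reads the Lyapunov equations in the opposite direction: the Gramians are free, and the equations define the noise and weighting matrices. The cost becomes a polynomial with three equivalent forms, one suited to each of its three variables. This removes the subsidiary systems, the separate $\mathcal H_2$ gradient and the Sylvester equation, and no sensitivity of a Gramian has to be computed. The invertibility follows from a short induction.

The three forms of the cost and the matrices $\Phi,\Psi,\Upsilon,\Omega,R$ below are taken from [1], although every fact about them that we need is proved here. Treating a Gramian as a free parameter is familiar from covariance control [6]. The induction is the classical observation that feedback preserves controllability; see [7, Lemma 4.5] for a related statement in the LQG setting. Our contribution is the use of the three forms together, in these variables, in Lemma 2.

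## II. Quadro-quartic functional in state space

All state-space matrices are real, and $\langle X,Y\rangle:=\operatorname{Tr}(X^{\rm T}Y)$ is the Frobenius inner product, with norm $\|\cdot\|$. For a square matrix $E$ and symmetric matrices $X,Y$, invariance of the trace under transposition and cyclic permutation gives

$$
\langle EX+XE^{\rm T},Y\rangle=2\langle E,YX\rangle=\langle X,E^{\rm T}Y+YE\rangle. \tag{1}
$$

Let $F(s)=\mathcal C(sI-\mathcal A)^{-1}\mathcal B$ with $\mathcal A$ Hurwitz, and put $S(\omega):=F(i\omega)F(i\omega)^*$. For a fixed $\theta\geqslant0$, the *quadro-quartic functional* is

$$
\mathbf Q:=\|F\|_2^2+\frac\theta2\|F\|_4^4
=\frac1{2\pi}\int_{\mathbb R}\operatorname{Tr}\Big(S(\omega)+\frac\theta2S(\omega)^2\Big)\,{\rm d}\omega .
$$

With $U:=\mathcal B\mathcal B^{\rm T}$ and $V:=\mathcal C^{\rm T}\mathcal C$, the Gramians

$$
P:=\int_0^\infty {\rm e}^{t\mathcal A}U{\rm e}^{t\mathcal A^{\rm T}}{\rm d}t,\qquad
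Q:=\int_0^\infty {\rm e}^{t\mathcal A^{\rm T}}V{\rm e}^{t\mathcal A}{\rm d}t \tag{2}
$$

are the unique solutions of the Lyapunov equations

$$
U=-(\mathcal AP+P\mathcal A^{\rm T}),\qquad V=-(\mathcal A^{\rm T}Q+Q\mathcal A). \tag{3}
$$

We write $H:=QP$. The next lemma restates [1, Theorem 1].

**Lemma 1.** *For any square matrix $\mathcal A$ and symmetric matrices $P,Q$, with $U,V$ given by (3),*

$$
J:=-2\langle\mathcal A,H+\theta H^2\rangle
=\langle V,P+\theta PQP\rangle
=\langle U,Q+\theta QPQ\rangle. \tag{4}
$$

*If $P,Q$ are the Gramians of the system $F$ above, then $J=\mathbf Q$.*

*Proof.* The equalities (4) follow from (1), because

$$
H+\theta H^2=Q(P+\theta PQP)=(Q+\theta QPQ)P .
$$

The function $S$ is the Fourier transform of the autocorrelation $\kappa$ of the impulse response $\mathcal C{\rm e}^{t\mathcal A}\mathcal B$. By (2), $\kappa_t=\kappa_{-t}^{\rm T}=\mathcal C{\rm e}^{t\mathcal A}P\mathcal C^{\rm T}$ for $t\geqslant0$. The Plancherel theorem therefore gives

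$$
\mathbf Q=\operatorname{Tr}\kappa_0+\theta\int_0^\infty\|\kappa_t\|^2{\rm d}t
=\operatorname{Tr}(\mathcal CP\mathcal C^{\rm T})+\theta\operatorname{Tr}(\mathcal CPQP\mathcal C^{\rm T})=J. \qquad\blacksquare
$$

## III. First variation with Gramians as independent variables

We now regard $\mathcal A$ and the symmetric matrices $P,Q$ as independent variables, so that $U,V,J$ are the polynomials defined by (3) and (4). When $\mathcal A$ is Hurwitz, let $\Phi,\Psi$ be the unique, and hence symmetric, solutions of

$$
\mathcal A\Phi+\Phi\mathcal A^{\rm T}+PVP=0,\qquad
\mathcal A^{\rm T}\Psi+\Psi\mathcal A+QUQ=0. \tag{5}
$$

These are the *Schattenians* of [1]. Put

$$
\Upsilon:=P+\theta(PQP+\Phi),\qquad \Omega:=Q+\theta(QPQ+\Psi), \tag{6}
$$

$$
R:=\Omega P+Q\Upsilon-H-\theta H^2=H+\theta(H^2+Q\Phi+\Psi P). \tag{7}
$$

**Lemma 2.** *At every point $(\mathcal A,P,Q)$ with $\mathcal A$ Hurwitz, the first variations of $J,U,V$ are related by*

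$$
\delta J=\langle\Omega,\delta U\rangle+\langle\Upsilon,\delta V\rangle+2\langle R,\delta\mathcal A\rangle. \tag{8}
$$

*Proof.* Both sides are linear in $(\delta\mathcal A,\delta P,\delta Q)$, so it suffices to vary one matrix at a time.

If only $Q$ varies, then $\delta U=0$. By (5), (1) and (3), $\langle PVP,\delta Q\rangle=\langle\Phi,\delta V\rangle$. The second form of $J$ in (4) gives

$$
\delta J=\langle\delta V,P+\theta PQP\rangle+\theta\langle PVP,\delta Q\rangle=\langle\Upsilon,\delta V\rangle .
$$

If only $P$ varies, then $\delta V=0$ and, in the same way, $\langle QUQ,\delta P\rangle=\langle\Psi,\delta U\rangle$. The third form gives

$$
\delta J=\langle\delta U,Q+\theta QPQ\rangle+\theta\langle QUQ,\delta P\rangle=\langle\Omega,\delta U\rangle .
$$

If only $\mathcal A$ varies, then (3) and (1) turn the right-hand side of (8) into

$$
2\langle R-\Omega P-Q\Upsilon,\delta\mathcal A\rangle=-2\langle H+\theta H^2,\delta\mathcal A\rangle,
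$$

which is $\delta J$ by the first form. $\blacksquare$

The Gramians of a stable system solve nonsingular linear equations, so they depend smoothly on $(\mathcal A,\mathcal B,\mathcal C)$. By the chain rule, (8) therefore applies with $J=\mathbf Q$, $U=\mathcal B\mathcal B^{\rm T}$ and $V=\mathcal C^{\rm T}\mathcal C$. Since $\Omega$ and $\Upsilon$ are symmetric, it reads

$$
\tfrac12\,\delta\mathbf Q=\langle R,\delta\mathcal A\rangle+\langle\Omega\mathcal B,\delta\mathcal B\rangle+\langle\mathcal C\Upsilon,\delta\mathcal C\rangle. \tag{9}
$$

For comparison, the Lagrange method applied to the second form in (4) produces a multiplier $Z$ satisfying $\mathcal A^{\rm T}Z+Z\mathcal A+V+\theta(HV+VH^{\rm T})=0$. A further matrix identity is then needed to recognize $Z$ as $\Omega$. Using a different form of $J$ for each variable avoids that step.

## IV. Linear quadro-quartic Gaussian control problem

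The plant has an $n$-dimensional state $x$, a control input $u$, a controlled output $z$ and an observation $y$, and is driven by a standard Wiener process $w$:

$$
{\rm d}x=(Ax+B_2u)\,{\rm d}t+B_1{\rm d}w,\qquad
z=C_1x+D_{12}u,\qquad
{\rm d}y=C_2x\,{\rm d}t+D_{21}{\rm d}w .
$$

A controller $(a,b,c)$ of order $\nu\geqslant1$ has a $\nu$-dimensional state $\xi$ and acts by

$$
{\rm d}\xi=a\xi\,{\rm d}t+b\,{\rm d}y,\qquad u=c\xi .
$$

The closed-loop system $F$ from $w$ to $z$, with state $(\xi,x)$, has the matrices

$$
\mathcal A=\begin{bmatrix}a&bC_2\\ B_2c&A\end{bmatrix},\qquad
\mathcal B=\begin{bmatrix}bD_{21}\\ B_1\end{bmatrix},\qquad
\mathcal C=\begin{bmatrix}D_{12}c&C_1\end{bmatrix}. \tag{10}
$$

From now on, $P,Q,\Upsilon,\Omega,R$ are those of this system. They are partitioned like $\mathcal A$, with the index 1 referring to the controller.

The controller is *stabilizing* if $\mathcal A$ is Hurwitz. It is *minimal* if $(a,b)$ is controllable and $(a,c)$ is observable. The LQQG problem is to minimize $\mathbf Q$ over the stabilizing controllers of order $\nu$, which form an open set of triples $(a,b,c)$. The problem in [1] is the case $\nu=n$.

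## V. Equations for optimal controller

**Lemma 3.** *Suppose $\theta\geqslant0$, $D_{21}$ has full row rank and $D_{12}$ has full column rank. Then $\Upsilon_{11}\succ0$ and $\Omega_{11}\succ0$ for every minimal stabilizing controller.*

*Proof.* The matrices $PQP$ and $\Phi=\int_0^\infty{\rm e}^{t\mathcal A}PVP{\rm e}^{t\mathcal A^{\rm T}}{\rm d}t$ are positive semi-definite, so $\Upsilon\succcurlyeq P\succcurlyeq0$.

Suppose $v^{\rm T}\Upsilon_{11}v=0$, and put $r:=[\,v^{\rm T}\ \ 0\,]$. Then $rPr^{\rm T}=0$. By (2), $r{\rm e}^{t\mathcal A}\mathcal B=0$ for all $t\geqslant0$, and hence $r\mathcal A^k\mathcal B=0$ for all $k\geqslant0$.

Assume that $r\mathcal A^k=[\,v^{\rm T}a^k\ \ 0\,]$, as is the case for $k=0$. By (10), $v^{\rm T}a^kbD_{21}=r\mathcal A^k\mathcal B=0$, so the rank condition gives $v^{\rm T}a^kb=0$. This in turn gives $r\mathcal A^{k+1}=[\,v^{\rm T}a^{k+1}\ \ 0\,]$. By induction, $v^{\rm T}a^kb=0$ for all $k$, and controllability forces $v=0$.

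The same argument for the transposed system, with $(a^{\rm T},c^{\rm T},D_{12}^{\rm T})$ in place of $(a,b,D_{21})$, gives $\Omega_{11}\succ0$. $\blacksquare$

**Theorem 1.** *Suppose $\theta\geqslant0$, $D_{21}$ has full row rank and $D_{12}$ has full column rank. A minimal stabilizing controller $(a,b,c)$ of order $\nu$ is a stationary point of $\mathbf Q$ if and only if $R_{11}=0$ and*

$$
b=-\Omega_{11}^{-1}\big(R_{12}C_2^{\rm T}+\Omega_{12}B_1D_{21}^{\rm T}\big)\big(D_{21}D_{21}^{\rm T}\big)^{-1}, \tag{11}
$$

$$
c=-\big(D_{12}^{\rm T}D_{12}\big)^{-1}\big(B_2^{\rm T}R_{21}+D_{12}^{\rm T}C_1\Upsilon_{21}\big)\Upsilon_{11}^{-1}. \tag{12}
$$

*In particular, these equations hold for every minimal controller which is locally or globally optimal in the LQQG problem.*

*Proof.* By (10),

$$
\delta\mathcal A=\begin{bmatrix}\delta a&(\delta b)C_2\\ B_2\,\delta c&0\end{bmatrix},\qquad
\delta\mathcal B=\begin{bmatrix}(\delta b)D_{21}\\ 0\end{bmatrix},\qquad
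\delta\mathcal C=\begin{bmatrix}D_{12}\,\delta c&0\end{bmatrix}.
$$

Substituting these into (9) gives

$$
\begin{aligned}
\tfrac12\,\delta\mathbf Q={}&\langle R_{11},\delta a\rangle\\
&+\big\langle\Omega_{11}\,b\,D_{21}D_{21}^{\rm T}+R_{12}C_2^{\rm T}+\Omega_{12}B_1D_{21}^{\rm T},\ \delta b\big\rangle\\
&+\big\langle D_{12}^{\rm T}D_{12}\,c\,\Upsilon_{11}+B_2^{\rm T}R_{21}+D_{12}^{\rm T}C_1\Upsilon_{21},\ \delta c\big\rangle .
\end{aligned}
$$

Stationarity means that the three coefficients vanish. The matrices $\Omega_{11}$ and $\Upsilon_{11}$ are invertible by Lemma 3, and $D_{21}D_{21}^{\rm T}$ and $D_{12}^{\rm T}D_{12}$ are invertible by the rank conditions. Hence the last two coefficients vanish exactly when (11) and (12) hold. Finally, a local minimum on the open set of stabilizing controllers is a stationary point. $\blacksquare$

For $\nu=n$, Theorem 1 contains [1, Theorem 2] together with the accompanying condition $R_{11}=0$. As in [1], the equations are implicit, since $\Upsilon,\Omega,R$ depend on the controller, and the existence of an optimal controller is not asserted.
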